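\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ks}{K_{\downarrow}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Cyclic Alternating Minimization for Strongly Convex Problems:\\
Nearly Tight Rates and the Order of the Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cyclic alternating minimization for convex composite problems with $n$ Euclidean blocks. The curvature of the smooth part lies between two block-diagonal bounds, with constants $0<\mu_i\le L_i$ in block $i$. For two blocks, Tupitsa, Dvurechensky, Gasnikov and Guminov proved the contraction factor $(1-\mu_1/L_1)(1-\mu_2/L_2)$. For every $n$ and all constants, we give an explicit number $K$ such that the worst-case number of sweeps per constant reduction of the error lies between $cK/\log^2 n$ and $CK\log^2 n$. The logarithms disappear if all $L_i/\mu_i\ge n$. The number $K$ depends on the ratios $L_i/\mu_i$ and on their cyclic order. Sorting the blocks by these ratios is a worst-case optimal cyclic order up to logarithms, while a bad order can cost a factor of order $n$. Quadratic functions do not reveal this loss: without composite terms, their asymptotic rate in every order satisfies the bound for the sorted order, up to logarithms.
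\end{abstract}

\noindent\textbf{Keywords:} alternating minimization, Gauss--Seidel method, lower bounds, linear convergence.

\section{Introduction}

Our subject is the problem
\begin{equation}\label{problem}
\min_{x=(x_1,\dots,x_n)} F(x)\equiv f(x)+\sum_{i=1}^n g_i(x_i),\qquad x_i\in\R^{n_i},\quad n\ge2.
\end{equation}
The functions $g_i$ are proper, closed and convex, so they may encode constraints. The function $f$ is differentiable, and for all $x,y$ in the whole space
\begin{equation}\label{class}
\sum_{i}\frac{\mu_i}{2}\|y_i-x_i\|^2\le D_f(y,x)\le\sum_{i}\frac{L_i}{2}\|y_i-x_i\|^2 .
\end{equation}
Here $D_f(y,x)=f(y)-f(x)-\la\nabla f(x),y-x\ra$, the norms are Euclidean, and $0<\mu_i\le L_i$. We call $\kappa_i=L_i/\mu_i$ the condition number of block $i$. Alternating minimization (AM) minimizes $F$ exactly over the blocks $1,\dots,n$ in turn. One such pass is a \emph{sweep}.

Linear convergence of such methods goes back at least to Luo and Tseng \cite{LT}. With two blocks, the rate is governed by the better block \cite{BT}. Tupitsa, Dvurechensky, Gasnikov and Guminov \cite{TDGG} work with the bounds \eqref{class} for $n=2$ and show that a sweep multiplies the error by at most $(1-1/\kappa_1)(1-1/\kappa_2)$; Both \cite{Both} has a related result in Banach spaces. It is remarked in \cite{TDGG} that the results extend to any number of blocks, but no many-block rate is given for AM. For many blocks, Li et al.\ \cite{Li} obtain bounds with a factor $n$ in general and with a squared logarithm for quadratic $f$; see also \cite{Oswald,SH}. Sun and Ye \cite{SY} construct a quadratic with condition number $\kappa$ that needs order $n\kappa$ sweeps, whatever the order of the coordinates. This already rules out the literal extension $\prod_i(1-1/\kappa_i)$. Oswald and Zhou \cite{OZ} show that a suitable reordering removes the logarithm from the bound for quadratics. Recent tight bounds for the Kaczmarz method are in \cite{YD}, and computer-assisted bounds for cyclic methods are in \cite{Kamri}. To our knowledge, the worst-case rate has not been determined as a function of the individual numbers $\kappa_i$.

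Our first result determines it up to logarithms. Let $T$ be the worst-case number of sweeps per constant reduction of the error, defined precisely in Section~\ref{s:notation}. We prove
\begin{equation}\label{main}
\frac{cK}{\log^2 n}\le T\le CK\log^2 n,\qquad
K=\max_{i\ne j}\ \min\{\kappa_i,\kappa_j\}\,d(i,j),
\end{equation}
where $d(i,j)$ is an explicit measure of how far apart $i$ and $j$ are on the cycle. If all $\kappa_i\ge n$, then $d$ is the usual cyclic distance and $cK\le T\le K+1$. For $n=2$ we have $K=\min\{\kappa_1,\kappa_2\}$, in agreement with \cite{TDGG}. The main work is the lower bound, which holds for every sequence $(\kappa_i)$. It concerns cyclic AM, not arbitrary algorithms, and we do not determine the exact power of the logarithm.

Our second result compares orders. Sorting the blocks by $\kappa_i$ minimizes $K$ within a factor of six. Other orders can increase $T$ by a factor of order $n$. This happens for a separable quadratic plus four squared hinge losses, with scalar blocks.

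Finally, we show that the asymptotic rate for unconstrained quadratics obeys the sorted-order bound in every order, up to logarithms. So, when the condition numbers differ, quadratics can miss the worst case by a factor of order $n/\log^3 n$.

\section{Cyclic alternating minimization algorithm and notation}\label{s:notation}

Block indices are read modulo $n$, and $x^t$ is the point after $t$ block steps.

\begin{algorithm}[H]
\caption{Cyclic alternating minimization}\label{AM}
\begin{algorithmic}[1]
\REQUIRE $x^0$ with $F(x^0)<\infty$.
\FOR{$t=1,2,\dots$}
\STATE Let $i\equiv t\pmod n$.
\STATE $x^t=\argmin\{F(x):\ x_j=x^{t-1}_j\text{ for all }j\ne i\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Rescaling coordinates maps runs of the algorithm to runs, so we assume $\mu_i=1$ and $L_i=\kappa_i$. Put
\[
\Lambda=\lceil\log_2 n\rceil,\qquad \delta_t=F(x^{t-1})-F(x^t),\qquad \|v\|_*^2=\sum_i\|v_i\|^2/\kappa_i .
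\]
The letters $c,C$ denote positive absolute constants. The asymptotic factor of a run, and the quantity $T$, are
\[
\rho=\limsup_{k\to\infty}\big(F(x^{kn})-F^*\big)^{1/k},\qquad T=\sup\frac1{1-\rho}.
\]
The supremum is over all dimensions, problems \eqref{problem}--\eqref{class} and starting points, with $(\kappa_1,\dots,\kappa_n)$ fixed. Both bounds in \eqref{main} will be proved in non-asymptotic form.

Call a finite sequence of numbers \emph{dense} if, for every $\ell$, any $\ell$ consecutive terms include a term that is at least $\ell$. For example, $(2,4,2,8,2,4,2)$ is dense, and its sorted version is not. For a list $I$ of blocks, let $h(I)$ be the largest length of a dense subsequence of $(\kappa_i)_{i\in I}$. The subsequence need not be contiguous, and $h(\emptyset)=0$. Removing two blocks $i\ne j$ from the cycle leaves two arcs $I'$ and $I''$, possibly empty. We set
\[
d(i,j)=1+\min\{h(I'),h(I'')\}\le n/2
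\]
and define $K$ by \eqref{main}. If all $\kappa_i\ge n$, then $h(I)=|I|$ for every arc.

Clearly $h$ does not increase when blocks are deleted. A contiguous part of a dense sequence is dense, so appending one block increases $h$ by at most one. The next lemma computes $h$ recursively.

\begin{lemma}\label{l:h}
Let $I=(I',p,I'')$, where $p$ has the largest condition number in $I$. Then
\[
h(I)=\min\{\lfloor\kappa_p\rfloor,\ h(I')+1+h(I'')\}.
\]
\end{lemma}
\begin{proof}
A dense subsequence of $I$ is no longer than its largest term, and its parts in $I'$ and $I''$ are dense. This gives ``$\le$''. Conversely, join longest dense subsequences of $I'$ and $I''$, with $\kappa_p$ between them. If the result has more than $\lfloor\kappa_p\rfloor$ terms, keep only $\lfloor\kappa_p\rfloor$ consecutive terms, including $\kappa_p$. Any run of consecutive terms either contains $\kappa_p$ or lies on one side of it, so this sequence is dense.
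\end{proof}

\section{A Polyak--\L{}ojasiewicz-type inequality for many blocks}

With two blocks, only one block is non-optimal after each step, and the analysis in \cite{TDGG} uses this. With more blocks, we compare each partial gradient at a reference time with its value at a time when that block is optimal. The latter time may come before or after the reference time.

\begin{lemma}\label{l:pl}
Let $e\ge n$ and $\tau\in(e-n,e]$. Let $t_i\in(e-n,e]$ be the step that updates block $i$, and put $r_i=\nabla_if(x^\tau)-\nabla_if(x^{t_i})$. Then
\[
F(x^e)-F^*\le\frac12\sum_i\|r_i\|^2 .
\]
\end{lemma}
\begin{proof}
We have $x_i^{t_i}=x_i^e$, and optimality of step $t_i$ gives $-\nabla_if(x^{t_i})\in\partial g_i(x_i^e)$. Together with \eqref{class}, this yields for every $y$
\begin{align*}
F(y)&\ge f(x^\tau)+\la\nabla f(x^\tau),y-x^\tau\ra+\tfrac12\|y-x^\tau\|^2
+\sum_i\big[g_i(x_i^e)-\la\nabla_if(x^{t_i}),y_i-x_i^e\ra\big]\\
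&=f(x^\tau)+\sum_i g_i(x_i^e)+\sum_{t=\tau+1}^e\la\nabla f(x^t),x^t-x^{t-1}\ra
+\sum_i\big[\la r_i,y_i-x_i^\tau\ra+\tfrac12\|y_i-x_i^\tau\|^2\big].
\end{align*}
By convexity, the sum over $t$ is at least $f(x^e)-f(x^\tau)$. The last sum is at least $-\frac12\sum_i\|r_i\|^2$.
\end{proof}

We also need to bound the movement of the gradient. For an interval of steps $I=(s,t]$ with $t-s\le n$, write
\[
G(I)=\nabla f(x^t)-\nabla f(x^s),\qquad \delta(I)=F(x^s)-F(x^t),
\]
and let $h(I)$ refer to the list of blocks updated in $I$.

\begin{lemma}\label{l:move}
We have $\|G(I)\|_*^2\le4h(I)\delta(I)$. For a single step, $\|G(\{t\})\|_*^2\le2\delta_t$.
\end{lemma}
\begin{proof}
Convexity and the upper bound in \eqref{class} imply $\frac12\|\nabla f(y)-\nabla f(x)\|_*^2\le D_f(y,x)$ \cite[Theorem 2.1.5]{Nesterov}. Optimality of step $t$ gives $\delta_t\ge D_f(x^{t-1},x^t)$. This proves the single-step estimate, which is used in \cite{Hong}. It also gives $\|x^t-x^{t-1}\|^2\le2\delta_t$.

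Now use induction on $|I|$, the empty interval being trivial. Split $I$ as in Lemma~\ref{l:h}. The steps in $I$ change different blocks, so
\[
\|G(I)\|_*^2\le2D_f(x^t,x^s)\le\kappa_p\|x^t-x^s\|^2\le4\lfloor\kappa_p\rfloor\delta(I).
\]
The triangle and Cauchy--Schwarz inequalities, applied to the three parts of $I$, give
\[
\|G(I)\|_*^2\le4\big(h(I')+1+h(I'')\big)\delta(I).
\]
Lemma~\ref{l:h} completes the induction.
\end{proof}

\section{Convergence}

\subsection{Linear convergence}

The following proof uses the dyadic decomposition of Rademacher and Menshov. A dyadic splitting also underlies Oswald's estimate for quadratics \cite{Oswald}.

\begin{theorem}\label{t:upper}
For problem \eqref{problem}--\eqref{class} and all $k\ge0$, Algorithm~\ref{AM} satisfies
\[
F(x^{(k+1)n})-F^*\le\Big(1-\frac1{1+B}\Big)^k\big(F(x^0)-F^*\big),\qquad B=2\Lambda^2K .
\]
If all $\kappa_i\ge n$, the same holds with $B=K$.
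\end{theorem}
\begin{proof}
Let $p$ be a block with the largest condition number. As $u$ goes from $1$ to $n-1$, the value of $h$ on the open arc from $p$ to $p+u$ is nondecreasing. On the other arc it is nonincreasing. Choose $u_0\in\{0,\dots,n-1\}$ such that the first arc attains the minimum in $d(p,p+u)$ for $u\le u_0$, and the second does for $u>u_0$.

Apply Lemma~\ref{l:pl} with any $e\ge n$ such that $e\equiv p+u_0\pmod n$, and with $\tau=e-u_0$. Then $r_p=0$. For $i\ne p$ we have $r_i=\pm G_i(I_i)$, where $I_i$ is $(\tau,t_i]$ or $(t_i,\tau]$. The blocks of $I_i$ form the minimizing arc together with one endpoint. Hence
\[
\kappa_i\,h(I_i)\le\kappa_i\,d(i,p)\le K.
\]

Let $\mathcal D$ be the family of intervals $(\tau+a2^l,\tau+(a+1)2^l]$, with $a\in\mathbb Z$ and $0\le l<\Lambda$, that lie in $(e-n,e]$. Each $I_i$ is a disjoint union of at most $\Lambda$ members of $\mathcal D$. Each of these members $I$ satisfies $\kappa_ih(I)\le K$. Therefore
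\begin{align*}
\sum_i\|r_i\|^2
&\overset{(a)}{\le}\Lambda\sum_{I\in\mathcal D}\frac{K}{h(I)}\sum_i\frac{\|G_i(I)\|^2}{\kappa_i}
\overset{(b)}{\le}4\Lambda K\sum_{I\in\mathcal D}\delta(I)
\overset{(c)}{\le}4\Lambda^2K\big(F(x^{e-n})-F(x^e)\big),
\end{align*}
where
\begin{itemize}
\item $(a)$ uses Cauchy--Schwarz and the bound $\kappa_ih(I)\le K$;
\item $(b)$ is Lemma~\ref{l:move};
\item $(c)$ holds because each step lies in at most $\Lambda$ members of $\mathcal D$.
\end{itemize}
If all $\kappa_i\ge n$, then $\kappa_i|I_i|\le K$. Splitting $I_i$ into single steps then gives
\[
\sum_i\|r_i\|^2\le K\sum_{t=e-n+1}^e\|G(\{t\})\|_*^2\le2K\big(F(x^{e-n})-F(x^e)\big).
\]
In both cases $(1+B)(F(x^e)-F^*)\le B(F(x^{e-n})-F^*)$. Iterate this inequality and use the monotonicity of $F(x^t)$.
\end{proof}

\subsection{Choice of the order}

Let $\kappa_{(1)}\ge\dots\ge\kappa_{(n)}$ be the sorted condition numbers, and put
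\[
\Ks=\max_{2\le j\le n}\ \kappa_{(j)}\min\{j,\kappa_{(j)}\}.
\]

\begin{lemma}\label{l:sort}
For every order, $K\ge\Ks/3$. If $\kappa_1\ge\dots\ge\kappa_n$, then $K\le2\Ks$.
\end{lemma}
\begin{proof}
Fix $j\ge2$ and mark the $j$ blocks with the largest condition numbers. Choose two of them so that each arc between them contains at least $\lfloor j/2\rfloor-1$ marked blocks. Any sequence of at most $\lfloor\kappa_{(j)}\rfloor$ marked blocks is dense. So this pair has $d\ge\min\{\lfloor j/2\rfloor,\kappa_{(j)}\}$, which proves the first claim.

For the second, let $i<j$ and $r=h(i+1,\dots,j-1)$. It suffices to show $\kappa_j(r+1)\le2\Ks$, which is clear if $r=0$. Otherwise, let $p$ be the block in position $\lceil r/2\rceil$ of a longest dense subsequence. Then $\kappa_p$ is the largest of its last $\lfloor r/2\rfloor+1$ terms, so $\kappa_p\ge(r+1)/2$. Also $p\ge\lceil r/2\rceil+1$ and $\kappa_p\ge\kappa_j$. Thus $\Ks\ge\kappa_p\min\{p,\kappa_p\}\ge\kappa_j(r+1)/2$.
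\end{proof}

\section{Lower bounds}

This section proves the following converse to Theorem~\ref{t:upper}.

\begin{theorem}\label{t:lower}
For every $n\ge2$ and all $\kappa_1,\dots,\kappa_n\ge1$, there is a problem \eqref{problem}--\eqref{class} with all $g_i=0$ and blocks of dimension at most $\Lambda+1$, and a non-optimal starting point, such that
\[
f(x^{kn})-f^*=\rho^k\big(f(x^0)-f^*\big)\quad\text{for all }k\ge1,\qquad \frac1{1-\rho}\ge\frac{cK}{\Lambda^2}.
\]
If all $\kappa_i\ge n$, one can have scalar blocks and $1/(1-\rho)\ge cK$.
\end{theorem}

All our examples have $f^*=f(0)=0$. In scalar coordinates $x_j$ they have the form
\[
f(x)=\frac12\sum_j\nu_jx_j^2+\phi(x),\qquad 0\le D_\phi(y,x)\le\frac12\sum_j\nu_j'(y_j-x_j)^2,
\]
with $\nu_j>0$. After rescaling the coordinates, \eqref{class} holds provided each coordinate $j$ is placed in a block with condition number at least $1+\nu_j'/\nu_j$. An unused block gets one coordinate, which does not enter $\phi$ and stays at zero. We may describe a run from any position in the cycle, and then take as $x^0$ a point just before an update of block~$1$.

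The simplest example uses two blocks $a,b$ with condition numbers at least $\kappa$. Take $f=\frac12(a^2+b^2)+\frac{\kappa-1}4(a-b)^2$, start from $(1,\frac{\kappa-1}{\kappa+1})$, and update $a$ first. Each step sets one variable to $\frac{\kappa-1}{\kappa+1}$ times the other. Hence
\begin{equation}\label{two}
\rho=\Big(\frac{\kappa-1}{\kappa+1}\Big)^4,\qquad \frac1{1-\rho}\ge\frac\kappa8 .
\end{equation}
To gain the factor $d(i,j)$, we use the blocks between $a$ and $b$. At a small cost in function value, their updates remove most of the gradient from whichever of $a,b$ is updated next.

\subsection{Example with scalar blocks}

Here the intermediate blocks turn a vector in the plane by small angles. This resembles the classical slow example of projections onto equally spaced lines; see \cite{OZ}. The additional ingredient is a nonlinear coupling of the rotation to $a$ and $b$.

\begin{lemma}\label{l:hinge}
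Let $m\ge16$ be an integer and let $\kappa\ge6$. Suppose two blocks have condition numbers at least $\kappa$, and each arc between them contains $m$ blocks with condition numbers at least $5m+1$. Then there is an example with scalar blocks in which every sweep multiplies $f>0$ by $\big(1-\frac{32}{m(\kappa-1)}\big)^2$.
\end{lemma}
\begin{proof}
Name the variables $a,u_1,\dots,u_m,b,v_1,\dots,v_m$, in cyclic order. With $\ii$ the imaginary unit, put
\[
\varepsilon=\frac4m,\quad \alpha=\frac{\kappa-1}8,\quad q=\sqrt{1-\varepsilon/\alpha},\quad \gamma=\frac1{1+q^2},\quad Z=-q\varepsilon+\ii(q-\varepsilon).
\]
Since $\varepsilon\le\frac14$ and $\frac34\le q<1$, we have $\frac12\le|Z|\le1-\frac3m$ and $0<\arg Z\le\frac\pi2+\frac38<2$. The principal $m$-th root $\omega=re^{\ii\theta}$ of $Z$ therefore satisfies $\theta\le2/m$ and $1-0.7/m\le r\le1-3/m^2$. It follows that
\[
\cos\theta-r\ge 1/m^2,\qquad |\omega-1|^2\le4.5/m^2 .
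\]
For $t=1,\dots,m$ define
\[
e_t=\omega^t-\omega^{t-1},\qquad
\nu_t=-\frac{\operatorname{Re}(\bar\omega^{\,t}e_t)}{\gamma q^2}=\frac{r^{2t-1}(\cos\theta-r)}{\gamma q^2}>0 .
\]
As $\gamma q^2\le\frac12$, we get $|e_t|^2/\nu_t\le2.25/r\le2.5$. Introduce the linear forms
\[
\zeta=\zeta_1+\ii\zeta_2=\sum_te_t(u_t+\ii v_t),\qquad s_1=\alpha(qb-a),\qquad s_2=\alpha(qa-b).
\]
With $z_+=\max\{z,0\}$, the function is
\[
f=\frac\alpha{2q}(a^2+b^2)+\sum_t\frac{\nu_t}2(u_t^2+v_t^2)+\phi,\qquad
\phi=\frac12\sum_{l=1}^2\big[(s_l+\zeta_l)_+^2+(s_l-\zeta_l)_+^2\big].
\]

\emph{Condition numbers.} The function $\phi$ is convex, and $D_\phi(y,x)$ is at most the value at $y-x$ of
\[
s_1^2+s_2^2+|\zeta|^2\le4\alpha^2(a^2+b^2)+2.5m\sum_t\nu_t(u_t^2+v_t^2).
\]
So it suffices that $a,b$ have condition number $1+8\alpha=\kappa$ and that $u_t,v_t$ have condition number $1+5m$.

\emph{The run.} Start at $X=(a,u,b,v)=(q,-\gamma\mathbf 1,1,-\gamma q\mathbf 1)$. There $s_1=0$ and $s_2=-\varepsilon$. Since $\sum_te_t=Z-1=(\ii q-1)(1+\ii\varepsilon)$, we also have $\zeta=1+\ii\varepsilon$. Hence $\partial f/\partial a=\alpha-\alpha=0$ at $X$.

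Change $u_1,\dots,u_t$ from $-\gamma$ to $\gamma q^2$. Each increases by one, so now $\zeta=\omega^t+\ii\varepsilon$. Since $\operatorname{Im}\omega^t\ge0$, the gradient of $\phi$ with respect to $\zeta$ equals $\omega^t$. Consequently
\[
\partial f/\partial u_t=\nu_t\gamma q^2+\operatorname{Re}(\bar\omega^{\,t}e_t)=0 .
\]
These changes are therefore exactly the steps of AM in $u_1,\dots,u_m$.

The function $f$ is positively homogeneous of degree two. It is invariant under $S(a,u,b,v)=(b,-v,a,u)$, which swaps $s_1,s_2$ and multiplies $\zeta$ by $\ii$. So $\partial f/\partial b=0$ at
\[
qSX=(q,\gamma q^2\mathbf 1,q^2,-\gamma q\mathbf 1).
\]
This point differs from the current one only in $b$, so it is the next iterate. By symmetry, the steps in $v_1,\dots,v_m,a$ lead to $q^2S^2X$, and so on. Each sweep multiplies $f$ by $q^4$, as claimed.
\end{proof}

This proves the last assertion of Theorem~\ref{t:lower}. Indeed, suppose all $\kappa_i\ge n$ and take a pair attaining $K$, at distance $d\le n/2$. If $d<48$, use \eqref{two}. Otherwise use Lemma~\ref{l:hinge} with $m=\lfloor d/3\rfloor$, for which $m\le d-1$ and $5m+1\le n$.

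\subsection{Arbitrary condition numbers}

Most terms of a dense sequence may be small, and then Lemma~\ref{l:hinge} is too weak. We use intermediate coordinates at all dyadic scales instead. In the spirit of smooth convex interpolation \cite{THG}, we prescribe the iterates and gradients first and build the function afterwards.

Let $N=2^J$. A \emph{window} is a set of integers $[kw,(k+1)w)\subset[0,N)$, where $k$ is an integer and $w\in\{1,2,4,\dots,N/2\}$.

\begin{lemma}\label{l:multi}
There are absolute constants $C_0,N_0\ge1$ with the following property. Let $N=2^J\ge N_0$ and $0<\eta\le1/N$. Suppose that $N$ of the blocks, renumbered $0,\dots,N-1$ in cyclic order, satisfy:
\begin{itemize}
\item each window of length $w$ contains a block with condition number at least $C_0Jw$;
\item blocks $0$ and $N/2$ have condition numbers at least $C_0J/(N\eta)$.
\end{itemize}
Then there is an example with blocks of dimension at most $J+1$ in which every sweep multiplies $f>0$ by $(1-\eta)^2$.
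\end{lemma}
\begin{proof}
We count only steps in these $N$ blocks, so step $t$ updates block $t\bmod N$. Put $q=1-\eta$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $N_0$ is taken sufficiently large.

\emph{Step 1: the iterates.} For each window, create one coordinate $x_j$ in a block given by the first hypothesis. Let $w_j$ be the length of the window and $t_j$ the number of the block. Sums over $j$ run over these coordinates. We have $\sum_jw_j=JN$ and $\sum_jw_j^2\le N^2$. Add a coordinate $a$ to block $0$ and a coordinate $b$ to block $N/2$. For $t\in\mathbb Z$, define the point $x^t$ by
\[
x_j^t=(-q)^{\lfloor(t-t_j)/N\rfloor},\qquad a^t=q^{\lfloor t/N\rfloor},\qquad b^t=q^{\lfloor t/N-1/2\rfloor}.
\]
Step $t$ changes only block $t\bmod N$. Also $x^{t+N}=qSx^t$, where $S$ reverses the signs of the $x_j$ and fixes $a,b$. For $|t|\le2N$, all coordinates have modulus $1+O(\eta)$, and in particular modulus in $[\frac12,2]$.

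\emph{Step 2: the gradients.} Define $\chi_j$ on $\mathbb Z$ by
\[
\chi_j(0)=-1,\qquad \chi_j(k)=2+\min\{k,N-k,w_j\}\ \ (0<k<N),\qquad \chi_j(k+N)=-\chi_j(k).
\]
Put
\[
V_t=\frac{2(1+q)}\eta\sum_jw_j|x_j^t|,\qquad \lambda_t=V_t-P(a^t+b^t),
\]
where $P$ is chosen so that $\lambda_0=N^2$. Define vectors $c^t$ by
\[
c_j^t=w_j\chi_j(t-t_j),\qquad c_a^t=-P+z_t\sin^2\frac{\pi t}N,\qquad c_b^t=-P+z_t\cos^2\frac{\pi t}N,
\]
where
\begin{equation}\label{z}
z_t=\frac{V_t-\sum_jc_j^tx_j^t}{a^t\sin^2(\pi t/N)+b^t\cos^2(\pi t/N)}.
\end{equation}
This choice gives $\la c^t,x^t\ra=\lambda_t$. Moreover $\lambda_{t+N}=q\lambda_t$ and $c^{t+N}=Sc^t$. We will construct $\phi$ with $\nabla\phi(x^t)=\lambda_tc^t$.

We record some estimates, for times of modulus at most $2N$. We have $V_t=\Theta(JN/\eta)$ and $V_0\ge2JN/\eta\ge2N^2$. Hence $P=\Theta(JN/\eta)$, and in particular $JN^2=O(P)$. The definition of $V_t$ gives
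\begin{equation}\label{dV}
V_t-V_{t-1}=-2\sum_jw_j|x_j^t-x_j^{t-1}| .
\end{equation}
Consequently $\lambda_t=N^2+O(JN)$, so $N^2/2\le\lambda_t\le2N^2$.

In one step, $\chi_j(t-t_j)$ changes by at most $4$. It changes only if $t-t_j\in(-w_j,w_j]$ modulo $N$, which happens for at most three windows of each length. At a step that updates $x_j$, both values of $|\chi_j|$ are at most $3$. So the numerator of \eqref{z} changes by $O(1+2+\dots+N/2)=O(N)$ per step. Since $|\chi_j|\le3w_j$, the numerator is $O(P)$. The denominator is $1+O(\eta)$. Thus $z_t=O(P)$ and $z_t-z_{t-1}=O(N+P\eta)=O(P/N)$. We conclude that
\begin{equation}\label{cab}
|c_a^t|+|c_b^t|=O(P),\qquad |c_a^t-c_a^{t-1}|+|c_b^t-c_b^{t-1}|=O(P/N).
\end{equation}

\emph{Step 3: a separation inequality.} Let $0\le t<N$, $-N\le s-t<N$ and $k=|s-t|$. We claim that
\begin{equation}\label{gap}
\lambda_s-\la c^t,x^s\ra\ge k^2/100 .
\end{equation}
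Assume $k\ge1$. The left side equals $\lambda_s-\lambda_t-\la c^t,x^s-x^t\ra$. By \eqref{dV}, it splits into contributions of the coordinates updated between $x^s$ and $x^t$. Each coordinate is updated at most once.

Suppose $x_j$ is updated at step $\tau$. Put $e=|t-\tau|<N$ and $\Delta=|x_j^\tau-x_j^{\tau-1}|\ge1$. The contribution of $x_j$ is
\[
\begin{cases}
w_j\Delta\,(2+\chi_j(e)),& s<\tau\le t,\\
-w_j\Delta\,(2+\chi_j(-e))=w_j\Delta\min\{e,N-e,w_j\},& t<\tau\le s.
\end{cases}
\]
In both cases it is at least $w_j\max\{1,\min\{e,N-e,w_j\}\}$.

Every step updates some $x_j$, so these contributions total at least $1$. If $k\ge4$, choose a power of two $w$ with $k/8<w\le k/4$. The $2w$ consecutive steps with $w\le e<3w$ cover a whole window of length $w$. Its coordinate contributes at least $w^2$. In all cases the total is at least $k^2/64$.

If $a$ is updated, its contribution is $-z_t\sin^2(\pi t/N)(a^s-a^t)$. In that case $t$ is within $k$ of a multiple of $N$, so the contribution is $O(P\eta k^2/N^2)=O(Jk^2/N)$. The same estimate holds for $b$. Since $J/N\to0$, inequality \eqref{gap} follows for large $N_0$.

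\emph{Step 4: the function.} Let $W$ be the diagonal matrix with entries $M\sqrt JNw_j$ on $x_j$ and $MP$ on $a,b$. Put $\xi^t=W^{-1}c^t$. By \eqref{cab} and the bounds on $\chi_j$, a large enough absolute constant $M$ gives
\[
\|\xi^t\|\le\tfrac12,\qquad \|\xi^t-\xi^{t-1}\|\le\frac1{20N}.
\]
These bounds hold for all $t$, because $\xi^{t+N}=S\xi^t$. The unit vectors $y^t=\big(\xi^t,\sqrt{1-\|\xi^t\|^2}\big)$ then satisfy
\[
1-\la y^s,y^t\ra=\tfrac12\|y^s-y^t\|^2\le\|\xi^s-\xi^t\|^2\le\frac{(s-t)^2}{400N^2}.
\]
Combining this with \eqref{gap} and $\lambda_s\le2N^2$, we obtain
\begin{equation}\label{cone}
\la c^t,x^s\ra\le\lambda_s\la y^s,y^t\ra,\quad\text{with equality if }t=s.
\end{equation}
Shifting both $s$ and $t$ by $N$ multiplies both sides by $q$. Shifting $t$ by $2N$ changes nothing. So \eqref{cone} holds for all $s,t$.

Let $\Pi$ be the Euclidean projection onto the convex cone generated by $y^0,\dots,y^{2N-1}$. Set
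\[
\phi(x)=\tfrac12\|\Pi(Wx,0)\|^2 .
\]
The function $\frac12\|\Pi(\cdot)\|^2$ is half the squared distance to the polar cone. It is convex, and its gradient $\Pi$ is $1$-Lipschitz. Hence $0\le D_\phi(y,x)\le\frac12\|W(y-x)\|^2$.

By \eqref{cone}, the vector $(Wx^s,0)-\lambda_sy^s$ has a nonpositive inner product with every generator and is orthogonal to $y^s$. Since $\lambda_s>0$, this means $\Pi(Wx^s,0)=\lambda_sy^s$. Therefore $\phi(x^s)=\lambda_s^2/2$ and $\nabla\phi(x^s)=\lambda_sc^s$. Finally, let
\[
f(x)=\phi(x)+\frac12\sum_j\lambda_{t_j}w_jx_j^2+\frac P2\big(\lambda_0a^2+\lambda_{N/2}b^2\big).
\]

At time $t_j$ we have $x_j=1$ and $c_j=-w_j$, so $\partial f/\partial x_j=0$. Likewise $\partial f/\partial a=0$ at time $0$, and $\partial f/\partial b=0$ at time $N/2$. Since $\nabla f(x^{t+N})=qS\nabla f(x^t)$, every step is an exact block minimization. Also $f(x^{t+N})=q^2f(x^t)$.

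The condition number required for $x_j$ is at most $1+2M^2Jw_j$. For $a$ and $b$ it is at most $1+2M^2P/N^2=O(J/(N\eta))$. The hypotheses cover both when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of the general case of Theorem~\ref{t:lower}]
Take a pair $i,j$ attaining $K$. Put $\kappa=\min\{\kappa_i,\kappa_j\}$, $H=d(i,j)-1$ and $R=\lceil2C_0\Lambda\rceil$. Then $K=\kappa(H+1)$, and each arc between $i$ and $j$ contains a dense subsequence of length $H$.

If $H<N_0R$, apply \eqref{two} to $i,j$. If $H\ge N_0R$ and $\kappa<R$, each arc contains a block with condition number at least $H$, and we apply \eqref{two} to these two blocks. In both cases $1/(1-\rho)\ge cK/\Lambda$.

Otherwise, choose a power of two $N=2^J$ with $H/R<N\le2H/R$. Then $N\ge N_0$ and $J\le\Lambda$. In each of the two dense subsequences, cut the first $(N/2-1)R$ terms into consecutive groups of size $R$. From each group keep a block with the largest condition number. Together with $i$ and $j$, numbered $0$ and $N/2$, this gives $N$ blocks.

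All of them have condition number at least $R\ge C_0J$. A window of length $w\ge2$ includes the kept blocks of at least $w/2$ consecutive groups. By density, one of these has condition number at least $Rw/2\ge C_0Jw$. So Lemma~\ref{l:multi} applies with $\eta=C_0J/(N\kappa)\le1/N$, and
\[
\frac1{1-\rho}\ge\frac1{2\eta}=\frac{\kappa N}{2C_0J}\ge\frac{cK}{\Lambda^2}.\qedhere
\]
\end{proof}

Theorems~\ref{t:upper} and~\ref{t:lower} give \eqref{main}. With Lemma~\ref{l:sort} they also give the following.

\begin{corollary}
For given condition numbers, the value of $T$ for the sorted order is at most $C\Lambda^4$ times its value for any other cyclic order. If all $\kappa_i\ge n$, it is at most $C$ times that value.
\end{corollary}

\section{Application: quadratic and general functions}

For a quadratic function, Algorithm~\ref{AM} is the block Gauss--Seidel method. Its asymptotic rate has a bound that does not depend on the order.

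\begin{theorem}\label{t:quad}
Let all $g_i=0$, and let $f$ be a quadratic satisfying \eqref{class}. For every cyclic order and every starting point, the asymptotic factor satisfies $1/(1-\rho)\le5\Lambda^3\Ks$.
\end{theorem}
\begin{proof}
We may take $f=\frac12\la Ax,x\ra$. Write $A=D+E+E^T$, with $D$ block diagonal and $E$ strictly block lower triangular. A sweep is the linear map $-(D+E)^{-1}E^T$, and $\rho$ is at most the square of its spectral radius. Let $(\lambda,x)$ be a complex eigenpair, and let ${}^H$ denote the conjugate transpose. Put $\alpha=x^HAx$ and $\sigma=x^HDx$, so that $x^HEx=\frac{\alpha-\sigma}2+\ii\beta$ with $\beta$ real. Multiplying $\lambda(D+E)x=-E^Tx$ by $x^H$ gives the classical Ostrowski--Reich identity
\begin{equation}\label{OR}
\frac1{1-|\lambda|^2}=\frac12+\frac\alpha{4\sigma}+\frac\sigma{4\alpha}+\frac{\beta^2}{\alpha\sigma}.
\end{equation}

For a set $U$ of blocks, let $x_U$ agree with $x$ on $U$ and vanish elsewhere. Put $v_U=A^{1/2}x_U$, $\sigma_U=\sum_{i\in U}\|v_{\{i\}}\|^2$ and $\kappa_U=\max_{i\in U}\kappa_i$. By \eqref{class} and Cauchy--Schwarz,
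\begin{equation}\label{vU}
\|x_U\|^2\le\min\{\alpha,\sigma_U\},\qquad \|v_U\|^2\le\kappa_U\|x_U\|^2,\qquad \|v_U\|^2\le\min\{|U|,\kappa_U\}\,\sigma_U .
\end{equation}
Let $p$ be the first block in the sorted list, and take for $U$ all other blocks. Then $\kappa_U\le\Ks$, so $\|v_U\|^2\le\Ks\min\{\alpha,\sigma\}$ and $\sigma_U\le\Ks\alpha$. Since $\alpha=\|v_{\{p\}}+v_U\|^2$ and $\sigma=\|v_{\{p\}}\|^2+\sigma_U$, we get
\[
\alpha\le4\Ks\sigma,\qquad \sigma\le5\Ks\alpha.
\]

It remains to bound $\beta$. Let $Q_l$, $0\le l\le\Lambda$, be the set of blocks whose position in the sorted list lies in $[2^l,2^{l+1})$. If $U\subset Q_l$ and $U'\subset Q_{\ge l}\setminus U$, then \eqref{vU} gives
\begin{equation}\label{pair}
|v_U^Hv_{U'}|^2\le\Ks\,\sigma_U\|x_{U'}\|^2 .
\end{equation}
For $l\ge1$ this uses $\min\{2^l,\kappa_{(2^l)}\}\kappa_{(2^l)}\le\Ks$. For $l=0$ and nonempty $U$, it uses $|U|=1$ and $p\notin U'$.

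Now consider dyadic intervals $I$ of positions in the update order, with left and right halves $I'$ and $I''$. Each pair of blocks is separated by the halves of exactly one such interval. Hence
\[
x^HEx=\sum_Iv_{I''}^Hv_{I'}
=\sum_I\sum_l\big(v_{I''\cap Q_l}^Hv_{I'\cap Q_{\ge l}}+v_{I''\cap Q_{>l}}^Hv_{I'\cap Q_l}\big).
\]
Fix $l$ and the length of $I$. By \eqref{pair} and Cauchy--Schwarz, the corresponding terms have total modulus at most $\sqrt{\Ks\sigma_{Q_l}\alpha}$. Summing over $l$ and over the $\Lambda$ lengths gives $\beta^2\le\Lambda^2(\Lambda+1)\Ks\sigma\alpha$. The right side of \eqref{OR} is therefore at most $\frac12+\frac94\Ks+2\Lambda^3\Ks\le5\Lambda^3\Ks$.
\end{proof}

Two examples show the size of these effects.

\paragraph{Two ill-conditioned blocks.} Let $n$ be even. Give two blocks condition number $n^2$ and all others condition number $n$. If the two blocks are adjacent, then $K=n^2$ and $T=\Theta(n^2)$. If they are opposite on the cycle, then $K=n^3/2$ and $T=\Theta(n^3)$. For large $n$, the latter rate is attained by the function of Lemma~\ref{l:hinge}. Moving a single block therefore speeds up AM on that function by a factor of order at least $n$. Here $\Ks=2n^2$, so every quadratic in the same class has $1/(1-\rho)=O(n^2\log^3n)$ in every order.

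\paragraph{Mostly well-conditioned blocks.} Let $n$ be a power of two, and let $\kappa_i$ be twice the largest power of two dividing $i$:
\[
2,\,4,\,2,\,8,\,2,\,4,\,2,\,16,\,\dots,\,2n .
\]
The average condition number is only $O(\log n)$. The sequence is dense, and the pair $(n/2,n)$ gives $K=n^2/2$. On the other hand, $j\kappa_{(j)}\le2n$ for all $j$, so $\Ks\le2n$. Thus $T=\Omega(n^2/\log^2n)$ in the given order, whereas $T=O(n\log^2n)$ after sorting.

\end{document}
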